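\documentclass{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{lemm}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}

\title{Extremal bivariate copulas defined from matrices of given rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We look for the most dependent copulas whose density is a sum of $p$ products of functions of arbitrary sign. Dependence is measured by the expectation of a function whose mixed derivative is positive and $C^1$ on the closed unit square. This covers Pearson's correlation for any two margins with positive $C^1$ densities on compact intervals. For all $p$ beyond a threshold depending on the criterion, we prove that every maximizer is exactly a block diagonal copula with $p$ blocks. Both a threshold and some regularity are needed: for each $p\geq 3$, there are margins for which the best mixture of $p$ independent distributions is arbitrarily many times farther from the maximal correlation than a copula of rank $p$. For an arbitrary supermodular criterion, $2p$ blocks match rank $p$ up to a factor $4p+2$, whereas mixtures of $2p-7$ independent distributions do not match it up to any factor.
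\end{abstract}

\section{Introduction}

A bivariate copula is the distribution function of a random pair $(U,V)$ whose components are uniform on $[0,1]$. By Sklar's theorem~\cite{NELSEN}, every bivariate distribution with given margins is obtained from a copula. The Farlie-Gumbel-Morgenstern copulas, with density $1+\theta(1-2u)(1-2v)$, are among the simplest, but their Spearman's Rho cannot exceed $1/3$. Many authors have tried to increase the dependence by changing the two factors or by adding terms, see for instance~\cite{AG,HK84,HK99}. Amblard, Girard and Menneteau~\cite{AGM} gathered such extensions in the family
\begin{equation}
\label{eqAGM}
c(u,v)=\;^t\!\phi(u)A\phi(v),
\end{equation}
where $\phi$ is a vector of $p$ orthonormal functions with $\phi_1=1$ and $A$ is a $p\times p$ matrix. They showed that Spearman's Rho can approach one as $p$ grows, the Haar basis giving $1-1/p^2$.

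The question behind these constructions is which functions and which matrix give the most dependence, for given margins and a given number of terms. It has been studied for $p=2$~\cite{AG,BW,SL}, and for prescribed bases such as B-splines~\cite{DKLR}. When all the terms are required to be nonnegative, it is the low-rank optimal transport problem of~\cite{FORROW,SCP}. Signed terms give a much larger class, since nonnegative matrices of rank three have unbounded nonnegative rank~\cite{BL}. The closest earlier result comes from approximation theory. Micchelli and Pinkus~\cite{MP} found the best $L_1$ approximation of given rank to a totally positive kernel, and their method settles the case of Pearson's correlation with equal margins, see Example~\ref{exequal}. For different margins their approximant need not be a copula, and criteria which are not products are not covered.\\

\noindent Here, the question is answered for every smooth strictly supermodular criterion, as soon as $p$ is large enough. The answer is exact: every maximizer is uniform on each of $p$ diagonal squares, so that signed terms bring no gain. We also show that this may fail for any fixed $p\geq 3$. In the worst case, and in a sense made precise below, a signed term is worth two nonnegative ones.

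The families to be compared are defined in Section~\ref{secdef}. The main theorem is stated in Section~\ref{secext} and the worst case is studied in Section~\ref{secmix}. Section~\ref{secex} contains examples and Section~\ref{seconcl} some open questions. All proofs are in the Appendix.

\section{Three families of copulas}
\label{secdef}

A partition $\pi$ is a sequence of nodes $0=t_0\leq\dots\leq t_p=1$. Its cells are the intervals $I_k=[t_{k-1},t_k]$, of length $|I_k|$, and its blocks are the rectangles $I_j\times I_k$. The function $\sigma_\pi$ equals $(-1)^k$ inside $I_k$, and $\cO_\pi$ is the union of the blocks with $j-k$ odd. Cells of length zero are ignored in densities and averages. We write $(f\otimes g)(u,v)=f(u)g(v)$.

\begin{definition}
$\cR_p$ is the set of copulas with density $\sum_{i=1}^p a_i\otimes b_i$, where $a_i,b_i\in L_2([0,1])$. They are said to have rank at most $p$. The subset $\cL_p$ is obtained by requiring $a_i,b_i\geq 0$. Finally, $\cB_p$ is the set of block copulas $\Pi_\pi$, with density
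$$
c_\pi(u,v)=\sum_{k=1}^p |I_k|^{-1}\,{\mathbb I}\{(u,v)\in I_k^2\}.
$$
\end{definition}

Clearly, $\cB_p\subset\cL_p\subset\cR_p$. The set $\cR_p$ consists of the copulas~(\ref{eqAGM}) for which $A$ has any size and rank at most $p$. The elements of $\cL_p$ are mixtures of $p$ independent distributions. They include the copulas based on a partition of unity with $p$ elements, such as Bernstein copulas.

Let $M(u,v)=\min(u,v)$ and let $\omega$ be a finite nonnegative measure on $[0,1]^2$, identified with its density when there is one. The {\it deficit} of a copula $C$, and that of a family ${\mathcal F}$, are
$$
J_\omega(C)=\iint (M-C)\,d\omega,\qquad J_\omega({\mathcal F})=\inf_{C\in{\mathcal F}}J_\omega(C).
$$
If $\omega=\partial^2 g/\partial u\partial v$, then $J_\omega(C)=\E_M\, g(U,V)-\E_C\, g(U,V)$, see~\cite{CSS}. Maximizing $\E\, g(U,V)$ thus amounts to minimizing the deficit. In particular, if $q_1$ and $q_2$ are the quantile functions of two bounded margins, the choice $\omega=dq_1\otimes dq_2$ gives the difference between the largest possible covariance and the covariance under $C$. We call it the {\it Pearson weight} of the margins.

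The function $R=M-C$ is given by
\begin{equation}
\label{eqR}
R(u,v)=\left\{\begin{array}{ll}\PP(U\leq u,V>v)&\mbox{if } u\leq v,\\ \PP(U>u,V\leq v)&\mbox{if } u\geq v.\end{array}\right.
\end{equation}
It is nonnegative and $1$-Lipschitz in each variable. It is also nonincreasing along horizontal and vertical lines leaving the diagonal, a property referred to as the monotonicity of $R$. For a block copula, $G_\pi=M-\Pi_\pi$ vanishes outside the diagonal blocks, and on a diagonal block $[a,b]^2$ it equals
\begin{equation}
\label{eqG}
G_{[a,b]}(u,v)=\frac{(\min(u,v)-a)(b-\max(u,v))}{b-a}.
\end{equation}

\section{Extremal properties}
\label{secext}

In this section, $\omega$ is a positive $C^1$ function on $[0,1]^2$. Let
$$
\Omega=\int_0^1\omega(t,t)^{1/3}dt,\qquad y_k=\int_{I_k}\omega(t,t)^{1/3}dt,\qquad d(C,\cB_p)=\min_\pi\|C-\Pi_\pi\|_1 .
$$
Our main result is the following.

\begin{theo}
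\label{thmain}
Let $\omega$ be positive and $C^1$ on $[0,1]^2$. There exist $p_0$ and $\kappa>0$, depending only on $\omega$, such that:
\begin{itemize}
\item[(i)] For all $p\geq p_0$ and all $C\in\cR_p$,
$$
J_\omega(C)-J_\omega(\cB_p)\geq\kappa\min\{p^{-3},d(C,\cB_p)\}.
$$
In particular, $J_\omega$ reaches its minimum on $\cR_p$ and every minimizer is a block copula.
\item[(ii)] For $p\geq p_0$, the minimizers have exactly $p$ blocks. As $p\to\infty$, their cells satisfy $\max_k|py_k-\Omega|\to0$ and
$$
J_\omega(\cR_p)=J_\omega(\cL_p)=J_\omega(\cB_p)=\frac{\Omega^3}{12p^2}+o(p^{-3}).
$$
\end{itemize}
\end{theo}

An optimization over $2p$ functions is thus reduced to the choice of $p-1$ nodes. Since $c_\pi$ is the kernel of the orthogonal projection on the step functions of $\pi$, we obtain for the family~(\ref{eqAGM}):

\begin{coro}
\label{coro}
Consider two margins with positive $C^1$ densities on compact intervals, and let $p$ be large enough, depending on the margins. Among all copulas~(\ref{eqAGM}) built from $p$ orthonormal functions, Pearson's correlation is maximal if and only if $A$ is the identity matrix and $\phi$ spans the step functions of a partition which minimizes $J_\omega(\Pi_\pi)$ for $\omega=q_1'\otimes q_2'$.
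\end{coro}

The proof rests on three lemmas. The first one is the use of the Hobby-Rice theorem made in~\cite{MP}, written for copulas. For a function $g$, let $\Delta g=g(U)-g(V)$.

\begin{lemm}
\label{lemHR}
Let $f$ be increasing and Lipschitz on $[0,1]$ and let $(U,V)$ have copula $C\in\cR_p$. There is a partition $\pi$ such that the function $H$ defined by $H'=\sigma_\pi f'$ and $\int_0^1H=0$ satisfies
$$
\frac12\E(\Delta H)^2=\int_0^1H^2=J_{f'\otimes f'}(\Pi_\pi)+\sum_{k=1}^p|I_k|\bar H_k^2,
$$
where $\bar H_k$ is the mean of $H$ on $I_k$.
\end{lemm}

The next two lemmas concern a sequence of copulas $C\in\cR_p$, with $p\to\infty$ along any subsequence. Each block contributes about $p^{-3}$ to the optimal deficit. An estimate with error $o(p^{-3})$ therefore controls all the cells at once.

\begin{lemm}
\label{lemcoarse}
If $J_\omega(C)\leq\Omega^3/(12p^2)+o(p^{-3})$, then $J_\omega(C)=\Omega^3/(12p^2)+o(p^{-3})$ and there are partitions $\pi$ such that
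\begin{equation}
\label{eqnear}
\max_k|py_k-\Omega|\to0\quad\mbox{and}\quad\iint_{\cO_\pi}R=o(p^{-3}).
\end{equation}
\end{lemm}

The last lemma turns this approximate description into an exact one.

\begin{lemm}
\label{lemrigid}
If~(\ref{eqnear}) holds, then the nodes of $\pi$ can be moved by $o(1/p)$ in such a way that, for $p$ large enough,
$$
J_\omega(C)-J_\omega(\Pi_\pi)\geq\kappa\|C-\Pi_\pi\|_1,
$$
where $\kappa>0$ depends only on $\omega$.
\end{lemm}

\section{Comparison with mixtures}
\label{secmix}

One could expect block copulas to be optimal for all $p$ and all margins. This is false. The threshold in Theorem~\ref{thmain} cannot be chosen independently of $\omega$, and it may fail to exist when $\omega$ is irregular.

\begin{theo}
\label{thfail}
\hspace*{\fill}
\begin{itemize}
\item[(i)] Let $p\geq3$, $\varepsilon>0$ and $k=\lfloor 4p/3\rfloor-1$, so that $k\geq p$. There are two margins with positive $C^\infty$ densities on compact intervals whose Pearson weight satisfies $J_\omega(\cR_p)<\varepsilon J_\omega(\cL_k)$.
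\item[(ii)] There are two bounded discrete margins whose Pearson weight satisfies $J_\omega(\cR_{4m})/J_\omega(\cL_{4m})\to0$ as $m\to\infty$.
\end{itemize}
\end{theo}

It is then natural to ask how many nonnegative terms can replace $p$ signed ones, if the deficit may grow by a factor which does not depend on the criterion. The answer is $2p$, up to an additive constant.

\begin{theo}
\label{thtwo}
\hspace*{\fill}
\begin{itemize}
\item[(i)] For every $C\in\cR_p$, there is $\Pi_\pi\in\cB_{2p}$ such that $M-\Pi_\pi\leq(4p+2)(M-C)$. Hence $J_\omega(\cB_{2p})\leq(4p+2)J_\omega(\cR_p)$ for every finite nonnegative measure $\omega$.
\item[(ii)] For all $p\geq4$ and $\varepsilon>0$, there is a positive $C^\infty$ function $\omega$ such that $J_\omega(\cR_p)<\varepsilon J_\omega(\cL_{2p-7})$.
\end{itemize}
\end{theo}

The lower bounds for mixtures follow from a quantitative form of the classical fooling set argument~\cite{KN}.

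\begin{lemm}
\label{lemfool}
Let $n\geq2$, $0=u_0<\dots<u_n=1$ and $0=v_0<\dots<v_n=1$. Suppose that $u_i\leq v_i$ and $u_i-v_{i-1}\geq\delta>0$ for $i=1,\dots,n$. Then every $C\in\cL_{n-1}$ satisfies $\max_{0<i<n}R(u_i,v_i)\geq\delta^2/(4n^2)$.
\end{lemm}

\section{Examples}
\label{secex}

\subsection{Block copulas}

\begin{ex}
\label{exequal}
Suppose that both margins have the same Lipschitz quantile function $f$. Since $|\Delta H|\leq|\Delta f|$, Lemma~\ref{lemHR} gives $J_{f'\otimes f'}(C)=\frac12\E(\Delta f)^2\geq J_{f'\otimes f'}(\Pi_\pi)$. In this case, the method of~\cite{MP} is enough and no threshold is needed.
\end{ex}

\begin{ex}
Let the first margin be uniform on $[0,1]$ and let the second one have density $1/x$ on $[1,e]$. Then $\omega(u,v)=e^v$ and Theorem~\ref{thmain} applies. For large $p$, the largest covariance at rank $p$ is reached only by block copulas, and it equals
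$$
\frac{3-e}{2}-\frac{9(e^{1/3}-1)^3}{4p^2}+o(p^{-3}).
$$
\end{ex}

\subsection{Copulas defined from tables}
\label{sectable}

Let $P$ be a nonnegative $n\times n$ table without zero row or column. After normalizing its total mass to one, let $u_i$ and $v_j$ be its cumulated row and column sums. Spreading $P_{ij}$ uniformly on $[u_{i-1},u_i]\times[v_{j-1},v_j]$ defines a copula $C_P$ with the same rank as $P$.

\begin{ex}
\label{excycle}
For $0<\delta<1$ and $0\leq\theta\leq\delta^4$, let
$$
P(\delta,\theta)=\begin{pmatrix}\delta-\theta&0&0&\theta\\ 1+\theta&\delta-\theta&0&0\\ 0&1+\theta&\delta-\theta&0\\ 0&0&1+\theta&\delta-\theta\end{pmatrix}.
$$
This zero pattern is the usual one for separating the rank from the nonnegative rank~\cite{CR}. The margins do not depend on $\theta$, and $P(\delta,0)$ is the comonotone table. The determinant $(\delta-\theta)^4-\theta(1+\theta)^3$ vanishes at some $\theta_\delta\in(0,\delta^4)$. For the covariance of the row and column indices, rank three thus allows a deficit of order $\delta^4$. By Lemma~\ref{lemfool}, the deficit of a mixture of three independent distributions is at least of order $\delta^2$.
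\end{ex}

\section{Conclusion and further work}
\label{seconcl}

For a smooth strictly supermodular criterion and a large rank, the most dependent copulas are block copulas. For a fixed rank, signed terms can do much better than mixtures, until the number of components is about doubled. Several questions remain open. Our proof gives no explicit value of $p_0$, and it does not cover unbounded margins. We do not know whether block copulas are optimal for all $p$ when $\omega$ is symmetric. Finally, Theorem~\ref{thtwo} only locates the critical number of components between $2p-6$ and $2p$.

\section{Appendix}

Throughout, $K$ and $\kappa$ are positive constants which depend only on $\omega$ and may change from line to line. The symbols $O$ and $o$ are uniform with respect to cells and points.

\subsection{Proofs of main results}

\paragraph{Proof of Theorem~\ref{thmain}.}

For an interval $I$, the function $G_I$ has integral $|I|^3/12$ and is symmetric about the center of $I^2$. In a first order expansion of $\omega$ at this center, the linear terms therefore cancel, and
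\begin{equation}
\label{eqcell}
\iint_{I^2}G_I\,\omega=\frac1{12}\left(\int_I\omega(t,t)^{1/3}dt\right)^3+o(|I|^4)
\end{equation}
as $|I|\to0$. Choosing $y_k=\Omega/p$ for all $k$ gives $J_\omega(\cB_p)\leq\Omega^3/(12p^2)+o(p^{-3})$.

If the inequality in (i) were false for all $p_0$ and $\kappa$, there would be $p_n\to\infty$ and $C_n\in\cR_{p_n}$ such that
$$
J_\omega(C_n)-J_\omega(\cB_{p_n})<n^{-1}\min\{p_n^{-3},d(C_n,\cB_{p_n})\}.
$$
Lemmas~\ref{lemcoarse} and~\ref{lemrigid} apply to this sequence. They show that the left-hand side is eventually at least $\kappa\, d(C_n,\cB_{p_n})$, a contradiction. Since $\cB_p$ is compact for the uniform norm, (i) follows.

Let us now apply both lemmas to a sequence of minimizers $C$. The first one gives the expansion in (ii). The second one gives $C=\Pi_\pi$ with $\max_k|py_k-\Omega|\to0$, so that no cell is degenerate for large $p$. \hfill $\Box$

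\paragraph{Proof of Theorem~\ref{thfail}.}

(i) Write $p=3m+r$ with $0\leq r\leq2$. Let $P$ be block diagonal, with $m$ blocks $P(\delta,\theta_\delta)$ and $r$ blocks of size one equal to $\delta$. Its rank is at most $p$ and its size is $n=4m+r=k+1$. If $Z$ is its total mass, then $u_i\leq v_i$ and $u_i-v_{i-1}=\delta/Z$. By~(\ref{eqR}), the copula $C_P$ satisfies $R(u_i,v_j)\leq\delta^4/Z$ if $i\leq j$, and $R(u_i,v_j)=0$ if $i>j$.

Let $\omega$ be the product of the counting measures on $\{u_1,\dots,u_{n-1}\}$ and $\{v_1,\dots,v_{n-1}\}$. Then $J_\omega(\cR_p)\leq n^2\delta^4/Z$, while $J_\omega(\cL_k)\geq\delta^2/(2nZ)^2$ by Lemma~\ref{lemfool}. Since $Z$ is bounded, the required strict inequality holds for small $\delta$.

The functions $M-C$ are uniformly bounded and uniformly Lipschitz. Weak convergence of the weights thus implies convergence of the deficits, uniformly in $C$. The inequality therefore persists when the two counting measures are replaced by close enough positive $C^\infty$ functions $q_1'$ and $q_2'$. These define the margins.

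(ii) Let $\delta_m=4^{-m}$, $a_1=1$ and $a_{m+1}=a_m\delta_m^2$. For each $m\geq1$, map the points $u_1,\dots,u_4$ and $v_1,\dots,v_4$ of the table $P(\delta_m,0)$ affinely from $[0,1]$ to $T_m=[1-2^{1-m},1-2^{-m}]$. Let $dq_1$ give mass $a_m$ to each of the first four images, and let $dq_2$ give mass $a_m$ to each of the last four.

Consider the ordinal sum which uses the table $P(\delta_l,0)$ on $T_l$ for $l<m$, the table $P(\delta_m,\theta_{\delta_m})$ on $T_m$, and independence on $[1-2^{-m},1]$. Its rank is at most $4m$, so that
$$
J_\omega(\cR_{4m})\leq16a_m^2\delta_m^4+16\Big(\sum_{l>m}a_l\Big)^2\leq80a_m^2\delta_m^4 .
$$
Lemma~\ref{lemfool} applies to the points of $T_1,\dots,T_m$ with $n=4m+1$ and $\delta=2^{-m}\delta_m/7$. It gives $J_\omega(\cL_{4m})\geq a_m^2\delta^2/(4n^2)$, and the ratio is $O(m^24^{-m})$. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{thtwo}.}

(i) Let $\eta=1/(4p+2)$. Say that an open interval $(a,b)$ is bad if $R(u,v)<\eta G_{[a,b]}(u,v)$ for some $u,v\in(a,b)$. A bad interval remains bad when it is enlarged or slightly shrunk. Let $t_0=0$ and let $t_k$ be the largest $b\leq1$ such that $(t_{k-1},b)$ is not bad. It suffices to prove that $t_{2p}=1$.

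Suppose that $t_{2p}<1$ and let $n=2p$. Then $(t_{n-1},1)$ is bad, and so is $(a_n,1)$ for some $a_n>t_{n-1}$. In turn, $(t_{n-2},a_n)$ is bad. Continuing from right to left, we get $n$ disjoint bad intervals $(a_k,b_k)$, numbered in increasing order. Let $(u_k,v_k)$ be the corresponding points, let $u_0=v_0=0$, $u_{n+1}=v_{n+1}=1$, and let $R_k=R(u_k,v_k)$.

The table $P$ of the probabilities of the rectangles $[u_{i-1},u_i]\times[v_{j-1},v_j]$ has rank at most $p$. The polytope $\{\xi\geq0:\;^t\xi P=\;^t{\bf 1}P\}$ contains ${\bf 1}$, and its vertices have at most $p$ nonzero coordinates. Let $\xi$ be a random vertex with mean ${\bf 1}$. Independently, let $\zeta$ be a random vertex of $\{\zeta\geq0:P\zeta=P{\bf 1}\}$ with mean ${\bf 1}$. The random probability table $(\xi_iP_{ij}\zeta_j)$ has mean $P$. Its cumulated row and column sums are
$$
X_k=\sum_{i\leq k}\xi_i(u_i-u_{i-1}),\qquad Y_k=\sum_{j\leq k}\zeta_j(v_j-v_{j-1}).
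$$
They are independent, with means $u_k$ and $v_k$. By~(\ref{eqR}), $R_k\geq\E(X_k-Y_k)_+$ if $u_k\leq v_k$, and $R_k\geq\E(Y_k-X_k)_+$ otherwise. Let $l_k\leq r_k$ be the two means, and let $\alpha_k,\beta_k$ be the survival functions of the corresponding variables. Then
$$
\int_0^1\alpha_k=l_k,\qquad\int_0^1\beta_k=r_k,\qquad\int_0^1\alpha_k(1-\beta_k)\leq R_k .
$$
For $0\leq k\leq n$, let $m_k=\PP(\xi_{k+1}>0)+\PP(\zeta_{k+1}>0)$. We have $\sum_km_k\leq2p$, and $m_k\geq\alpha_{k+1}+\beta_{k+1}-\alpha_k-\beta_k$ everywhere.

Let $x$ be the infimum of the points of $[0,1]$ where $\alpha_k\leq\eta$ or $1-\beta_k\geq\eta$. To the left of $x$, $1-\beta_k\leq\alpha_k(1-\beta_k)/\eta$. To the right of $x$, $\alpha_k\leq\eta+\alpha_k(1-\beta_k)/\eta$. With $r^*=r_k+R_k/\eta$, it follows that $x\leq r^*$ and, for all $z\in[x,1]$,
$$
\int_x^z(\alpha_k+\beta_k)\leq\eta(z-x)+r^*-x .
$$
Let $l^*=l_{k+1}-R_{k+1}/\eta$. Since $R_i/\eta<\min(l_i-a_i,b_i-r_i)$ for $1\leq i\leq n$, we have $r^*<l^*$. Applying the same argument to the index $k+1$ after reversing $[0,1]$, we find $z\geq l^*>x$ such that
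$$
\int_x^z(2-\alpha_{k+1}-\beta_{k+1})\leq\eta(z-x)+z-l^* .
$$
The two inequalities give $m_k(z-x)\geq(1-2\eta)(z-x)+l^*-r^*$, and hence $m_k>1-2\eta$. Summing over $k$ yields $2p>(2p+1)(1-2\eta)=2p$, a contradiction.

(ii) Let $m=p-3$ and $\Lambda>1$. Define a $2m\times2m$ table by
$$
P_{2j-1,2j-1}=P_{2j,2j}=\delta,\qquad P_{2j,2j-1}=1,
$$
$$
P_{2j-1,2l}=\delta^2\Lambda^{j-l}((j-l)^2-1)\quad\mbox{for } j\neq l,
$$
where $1\leq j,l\leq m$, all the other entries being zero. The even rows and odd columns form an identity matrix. Its Schur complement has entries $\delta^2\Lambda^{j-l}((j-l)^2-1)$ for all $j$ and $l$, and thus has rank at most three. Hence $C_P\in\cR_p$.

Fix $\Lambda$ and let $\delta\to0$. Then $u_i-v_{i-1}=\delta/m+O(\delta^2)$. We have $u_i\leq v_i$ for odd $i$ because $P_{i+1,i}=1$, and for even $i$ because $P_{2j-1,2l}\geq P_{2l-1,2j}$ when $j>l$. The sum of the entries above the diagonal is at most $m^4\delta^2\Lambda^{-2}$. Let $\omega$ be the counting measure on the points $(u_i,v_i)$, $0<i<2m$. For small $\delta$, Lemma~\ref{lemfool} shows that $J_\omega(C_P)/J_\omega(\cL_{2m-1})$ is at most $\Lambda^{-2}$ times a constant depending only on $m$. It remains to choose $\Lambda$ large and to smooth $\omega$ as in the previous proof. \hfill $\Box$

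\subsection{Proofs of auxiliary results}

\paragraph{Proof of Lemma~\ref{lemHR}.}

Let $C_0(u,v)=C(u,v)-uv$. The functions $C(\cdot,v)$ span a space of dimension at most $p$, which contains $u\mapsto u$. The functions $C_0(\cdot,v)$ belong to this space and vanish at $1$. Hence $C_0$ has rank at most $p-1$.

The Hobby-Rice theorem~\cite{HR} states that, for any $p-1$ integrable functions on $[0,1]$, there is a partition $\pi$ with $p$ cells, possibly degenerate, such that $\sigma_\pi$ is orthogonal to all of them. We can thus ensure that $\int H'(u)C_0(u,v)du=0$ for all $v$. By Hoeffding's covariance formula, $H(U)$ and $H(V)$ are then uncorrelated, which is the first equality. On $I_k$, we have $H=\pm f$ up to a constant, and the same formula gives $\int_{I_k}(H-\bar H_k)^2=\iint_{I_k^2}G_{I_k}\,f'\otimes f'$. The second equality follows. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lemcoarse}.}

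Let $f(u)=\int_0^u\omega(t,t)^{1/2}dt$ and let $\pi$, $H$ be given by Lemma~\ref{lemHR}. By~(\ref{eqR}), $J_\omega(C)=\E\,\gamma(U,V)$, where $\gamma(x,y)$ is the integral of $\omega$ over $\{x\leq u\leq v\leq y\}$ if $x\leq y$, and over $\{y\leq v\leq u\leq x\}$ otherwise. Thus $\gamma(x,y)\geq\kappa(x-y)^2$. Since $\omega-f'\otimes f'$ is $C^1$ and vanishes on the diagonal, we have $\gamma(x,y)=\frac12(f(x)-f(y))^2+r(x,y)$ with
\begin{equation}
\label{eqrem}
|r(x,y)|\leq K|x-y|^3,\qquad r(x,y)+r(y,x)=o(|x-y|^3).
\end{equation}

{\it Step 1: the cells are short.} We have $\int H^2\leq\frac12\E(\Delta f)^2\leq KJ_\omega(C)\to0$. As $H$ is $K$-Lipschitz, $\|H\|_\infty\to0$, and hence $\max_ky_k\to0$. Let $\bar y=\Omega/p$ and
$$
S=\sum_{k=1}^p(y_k-\bar y)^2(y_k+2\bar y)+\sum_{k=1}^p|I_k|\bar H_k^2 .
$$
The first sum equals $\sum y_k^3-\Omega^3/p^2$. Treating separately the cells with $y_k>2\bar y$, we get $\sum y_k^4\leq Kp^{-3}+o(S)$, and therefore
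\begin{equation}
\label{eqH3}
\int_0^1|H|^3\leq K\sum_k\left(|I_k||\bar H_k|^3+y_k^4\right)\leq Kp^{-3}+o(S).
\end{equation}
Equation~(\ref{eqcell}) also holds for the weight $f'\otimes f'$, which agrees with $\omega$ on the diagonal. Lemma~\ref{lemHR} then gives
\begin{equation}
\label{eqlow}
\frac12\E(\Delta H)^2\geq\frac{\Omega^3}{12p^2}+\frac S{13}-o(p^{-3}),
\end{equation}
and the assumption on $J_\omega(C)$ yields
\begin{equation}
\label{eqslack}
\E\left[\gamma(U,V)-\tfrac12(\Delta H)^2\right]+S/13\leq o(p^{-3}).
\end{equation}
Since $|\Delta H|\leq|\Delta f|$, there is $V'$ between $U$ and $V$ such that $|f(U)-f(V')|=|\Delta H|$. Hence $\gamma(U,V)\geq\gamma(U,V')\geq\frac12(\Delta H)^2-K|\Delta H|^3$. From~(\ref{eqH3}) and~(\ref{eqslack}), it follows that $S=O(p^{-3})$, and so $\max_ky_k=O(1/p)$. Consequently, $\int(|H|-K/p)_+^2\leq S$, and the Lipschitz property gives $\|H\|_\infty=O(1/p)$.

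{\it Step 2: a bound on the odd blocks.} Let
$$
B=\E\left[(\Delta f)^2-(\Delta H)^2\right]=4\iint_{\cO_\pi}R\,f'\otimes f' .
$$
By Step 1, there is a constant $L$ such that $\gamma(U,V)\geq(\Delta H)^2$ when $|U-V|>L/p$. On this event, $\gamma-\frac12(\Delta H)^2\geq\gamma/2\geq\kappa(\Delta f)^2$. Let $\tilde r(x,y)=r(x,y){\mathbb I}\{|x-y|\leq L/p\}$. We obtain
\begin{equation}
\label{eqB}
\E\left[\gamma(U,V)-\tfrac12(\Delta H)^2\right]\geq\kappa B+\E\,\tilde r(U,V).
\end{equation}
Since $\|\tilde r\|_\infty=O(p^{-3})$, (\ref{eqslack}) shows that $B=O(p^{-3})$.

{\it Step 3: the remainder is negligible.} Fix $\varepsilon\in(0,1)$. As $S=O(p^{-3})$, only $O(1)$ cells have $y_k<\bar y/2$. If $y_k,y_{k+1}\geq\bar y/2$ and $R(t_k,t_k)>\varepsilon/p$, the Lipschitz property gives $\iint_{I_k\times I_{k+1}}R\geq\kappa\varepsilon^3p^{-3}$. This can happen for only $O(\varepsilon^{-3})$ indices. Besides,
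$$
\PP((U,V)\in I_k^2)\geq|I_k|-R(t_{k-1},t_{k-1})-R(t_k,t_k).
$$
Since $\varepsilon$ is arbitrary, the density $c$ of $C$ satisfies
$$
\iint c\,c_\pi=\sum_k|I_k|^{-1}\PP((U,V)\in I_k^2)\geq p-o(p).
$$
Both $c$ and $c_\pi$ are kernels of contractions of $L_2([0,1])$ with rank at most $p$, so their squared $L_2$ norms are at most $p$. Thus $\|c-c_\pi\|_2^2=o(p)$. The diagonal blocks have total area $O(1/p)$, and the Cauchy-Schwarz inequality gives $\|c-c_\pi\|_1=2\iint(c_\pi-c)_+=o(1)$. Since $c_\pi$ is symmetric, (\ref{eqrem}) gives $\iint\tilde r\,c_\pi=o(p^{-3})$. Therefore $\E\,\tilde r(U,V)=o(p^{-3})$.

Now~(\ref{eqslack}) and~(\ref{eqB}) show that $S+B=o(p^{-3})$, which implies~(\ref{eqnear}). Adding~(\ref{eqlow}) and~(\ref{eqB}) gives the lower bound on $J_\omega(C)$. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lemrigid}.}

We rescale the square to $[0,p]^2$ and keep the same notation. Each copula $C$ is replaced by $pC(u/p,v/p)$ and $\omega$ by $\omega(u/p,v/p)$. This multiplies both sides of the claimed inequality by $p^3$, and $R$ remains $1$-Lipschitz. By~(\ref{eqnear}),
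\begin{equation}
\label{eqreg}
\kappa\leq|I_k|\leq K,\qquad|I_{k+1}|-|I_k|=o(1).
\end{equation}
Let $\Sigma_\pi$ be the integral of $R$ over all the off-diagonal blocks. By monotonicity, each off-diagonal block with $j-k$ even can be compared to an odd neighbor which is closer to the diagonal. Hence, for every partition satisfying~(\ref{eqreg}),
\begin{equation}
\label{eqodd}
\Sigma_\pi\leq K\iint_{\cO_\pi}R .
\end{equation}
For a continuous kernel $D$ and signed measures $\mu,\nu$, let $D[\mu,\nu]=\iint D\,d\mu\,d\nu$. The Dirac mass at $u$ is denoted by $\delta_u$.

{\it Step 1: the rank condition.} Let $\pi$ satisfy~(\ref{eqreg}) and let $D=\Pi_\pi-C=R-G_\pi$. For $1\leq k<p$, let $h_k$ be the continuous function, affine on each cell, which equals $1$ at $t_k$ and $0$ at the other nodes. Then
$$
C_0(u,v):=C(u,v)-uv/p=\sum_{j,k}\Gamma_{jk}h_j(u)h_k(v)-D(u,v),
$$
where $\Gamma_{jk}=\min(t_j,t_k)-t_jt_k/p$. The matrix $\Gamma^{-1}$ is tridiagonal, with bounded entries $|I_k|^{-1}+|I_{k+1}|^{-1}$ and $-|I_{k+1}|^{-1}$.

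Say that measures $\lambda_1,\dots,\lambda_{p-1}$ are dual if $\int h_k\,d\lambda_j={\mathbb I}\{j=k\}$. Suppose that they are dual and that
\begin{equation}
\label{eqrows}
\max_j\sum_k|D[\lambda_j,\lambda_k]|=o(1).
\end{equation}
By a Neumann series, the matrix $N=(C_0[\lambda_j,\lambda_k])=\Gamma-(D[\lambda_j,\lambda_k])$ is invertible, and the absolute row sums of $N^{-1}$ are bounded. The measure $\mu_u=\delta_u-\sum_jh_j(u)\lambda_j$ annihilates all the $h_k$. Since $C_0$ has rank at most $p-1$, the $p\times p$ matrix obtained by bordering $N$ with $\mu_u$ and $\mu_v$ is singular. Its Schur complement vanishes, that is,
\begin{equation}
\label{eqQ}
Q(u,v):=D[\mu_u,\mu_v]=-\sum_{k,j}D[\mu_u,\lambda_k]\,(N^{-1})_{kj}\,D[\lambda_j,\mu_v].
\end{equation}

{\it Step 2: uniform closeness.} Consider the partition given by~(\ref{eqnear}) and write $D_0$ for the associated $D$. By~(\ref{eqodd}), $\Sigma_\pi=o(1)$, and the Lipschitz property gives $\rho:=\max_kR(t_k,t_k)=o(1)$. On the lines $u=t_k$ and $v=t_k$, we have $0\leq D_0=R\leq\rho$. Let $u\in I_j$. By monotonicity, $R(u,t_k)$ is at most the minimum of $R$ on $I_{j+1}\times I_k$ if $k\geq j+2$, and on $I_{j-1}\times I_{k+1}$ if $k\leq j-3$. Thus
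$$
\sup_u\sum_kR(u,t_k)\leq4\rho+K\Sigma_\pi=o(1).
$$
Step 1 therefore applies with $\lambda_j=\delta_{t_j}$, and~(\ref{eqQ}) gives $\|Q\|_\infty=o(1)$. Since $|D_0-Q|\leq3\rho$, we get $\|D_0\|_\infty=o(1)$. By monotonicity again, the integral of $R(u,\cdot)$ outside $I_j$ is at most $K\sum_kR(u,t_k)$. Hence $\sup_u\int|D_0(u,v)|dv=o(1)$.

{\it Step 3: choice of the nodes.} Given a partition, let $\lambda_k^-$ be the measure on $I_k$ with affine density such that $\int\ell\,d\lambda_k^-=\ell(t_k)$ for all affine $\ell$. Define $\lambda_k^+$ on $I_{k+1}$ by the same condition. Under~(\ref{eqreg}), these densities are bounded, and both families $(\lambda_k^-)$ and $(\lambda_k^+)$ are dual.

Let $\eta=\|D_0\|_\infty^{1/2}$. For $s\in[-\eta,\eta]^{p-1}$, let $\pi(s)$ have nodes $t_k+s_k$. Define $D_s$, $h_k$ and $\lambda_k^\pm$ from $\pi(s)$. Here and below, terms with index $0$ or $p$ are omitted. From~(\ref{eqG}),
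$$
\frac{\partial G_{[a,b]}}{\partial b}=\frac{(u-a)(v-a)}{(b-a)^2},\qquad\frac{\partial G_{[a,b]}}{\partial a}=-\frac{(b-u)(b-v)}{(b-a)^2}.
$$
The difference $D_0-D_s=G_{\pi(s)}-G_{\pi(0)}$ is $O(\eta)$ and vanishes for $|u-v|>K$. On the $k$th diagonal block of $\pi(s)$, it equals
$$
s_k\,h_k\otimes h_k-s_{k-1}\,h_{k-1}\otimes h_{k-1}+O(\eta^2),
$$
except on a set of area $O(\eta)$. It follows that
$$
\psi_k(s):=D_s[\lambda_k^-,\lambda_k^-]=-s_k+O(\eta^2).
$$
For large $p$, the continuous map $s\mapsto s+\psi(s)$ sends $[-\eta,\eta]^{p-1}$ into itself. By Brouwer's theorem, it has a fixed point $s$. From now on, $\pi=\pi(s)$ and $D=D_s$. Then~(\ref{eqreg}) still holds, and
\begin{equation}
\label{eqgauge}
D[\lambda_k^-,\lambda_k^-]=0\ \mbox{ for all }k,\qquad\sup_u\int|D(u,v)|dv=o(1).
\end{equation}

{\it Step 4: linearization.} We apply Step 1 with $\lambda_k=\lambda_k^-$, condition~(\ref{eqrows}) being a consequence of~(\ref{eqgauge}). The measure $\int|\mu_u|du$ has a bounded density. Hence
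$$
\sum_k\int|D[\mu_u,\lambda_k]|du\leq K\|D\|_1,\qquad\max_j\int|D[\lambda_j,\mu_v]|dv=o(1),
$$
and~(\ref{eqQ}) yields
\begin{equation}
\label{eqsmallQ}
\|Q\|_1=o(1)\|D\|_1 .
\end{equation}
With $a_k(u)=D[\mu_u,\lambda_k]$ and $b_k(v)=D[\lambda_k,\delta_v]$, the definition of $Q$ reads
\begin{equation}
\label{eqdec}
D=Q+\sum_k(a_k\otimes h_k+h_k\otimes b_k),
\end{equation}
where $\sum_k(\|a_k\|_1+\|b_k\|_1)\leq K\|D\|_1$. In particular, $D[\mu,\nu]=Q[\mu,\nu]$ whenever both $\mu$ and $\nu$ annihilate all the $h_k$.

{\it Step 5: the odd blocks control $D$.} Recall that $D=R\geq0$ on the off-diagonal blocks. Taking $\mu=\nu=\lambda_k^+-\lambda_k^-$ and using~(\ref{eqgauge}), we get
$$
\sum_k|D[\lambda_k^+,\lambda_k^+]|\leq K(\|Q\|_1+\Sigma_\pi).
$$
Next, for $u\in I_k$, the measure $\nu_u=\delta_u-h_{k-1}(u)\lambda_{k-1}^--h_k(u)\lambda_k^+$ annihilates all the $h_j$. Its last two terms are carried by $I_{k-1}$ and $I_{k+1}$. For $u,v\in I_k$, let us expand the left-hand side of $D[\nu_u,\nu_v]=Q[\nu_u,\nu_v]$. Three terms involve diagonal blocks: $D(u,v)$ itself, a multiple of $D[\lambda_{k-1}^-,\lambda_{k-1}^-]=0$, and $h_k(u)h_k(v)D[\lambda_k^+,\lambda_k^+]$. The other terms only involve off-diagonal blocks of $(I_{k-1}\cup I_k\cup I_{k+1})^2$. Integrating absolute values over $I_k^2$ and summing over $k$, we obtain $\|D\|_1\leq K(\|Q\|_1+\Sigma_\pi)$. In view of~(\ref{eqodd}) and~(\ref{eqsmallQ}),
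\begin{equation}
\label{eqcoer}
\|D\|_1\leq K\iint_{\cO_\pi}R .
\end{equation}

{\it Step 6: conclusion.} Let $W(u,v)=\omega(u,v)\sigma_\pi(u)\sigma_\pi(v)$. The rescaled weight has gradient $O(1/p)$ and, by~(\ref{eqreg}), $\int\sigma_\pi h_k=\pm(|I_k|-|I_{k+1}|)/2=o(1)$. Thus $\int W(u,v)h_k(v)dv$ and $\int W(u,v)h_k(u)du$ are $o(1)$. It follows from~(\ref{eqsmallQ}) and~(\ref{eqdec}) that $\iint WD=o(1)\|D\|_1$. Finally, $\omega-W$ equals $2\omega$ on $\cO_\pi$ and zero elsewhere, so that~(\ref{eqcoer}) gives
$$
J_\omega(C)-J_\omega(\Pi_\pi)=\iint\omega D=\iint WD+2\iint_{\cO_\pi}\omega R\geq\kappa\|D\|_1
$$
for $p$ large enough. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lemfool}.}

Let $P_{ij}$ be the probability of $[u_{i-1},u_i]\times[v_{j-1},v_j]$ and let $R_i=R(u_i,v_i)$. Suppose that $R_i<\delta^2/(4n^2)$ for all $i$. By~(\ref{eqR}),
$$
P_{ii}\geq\PP(U\leq u_i,V>v_{i-1})-R_{i-1}-R_i\geq\delta/2,
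$$
and $P_{ij}P_{ji}\leq P_{ij}\leq R_i$ for $i<j$. The table $P$ is a sum of $n-1$ nonnegative tables of rank at most one. For each $i$, one of them carries at least $P_{ii}/n$ at the entry $(i,i)$. Two indices $i<j$ must share the same table $T$. Then
$$
P_{ij}P_{ji}\geq T_{ij}T_{ji}=T_{ii}T_{jj}\geq\delta^2/(4n^2),
$$
a contradiction. \hfill $\Box$

\end{document}
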